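\documentclass[fleqn]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Size-Independent Margin-Based Generalization Bounds\\ for Residual Networks and Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

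\begin{document}
\maketitle

\begin{abstract}
Margin bounds for Support Vector Machines do not depend on the size of the model. We ask when the same is true of deep residual networks and transformers whose weight matrices stay within bounded Frobenius distance of a Gaussian initialization. When the $L$ residual branches are scaled by $1/L$, we prove that all such networks satisfy a margin bound of the same form as the one for halfspaces. Its complexity term is polynomial in the inverse margin $1/\theta$ and is independent of the depth, the context length, the width and the input dimension. For a general branch scale $\beta$ the term is $e^{O(\beta L)}\theta^{-O(1)}$. For $1/L\le\beta\le1/\sqrt L$ we prove a lower bound of order $e^{\Omega(\beta L)}\theta^{-2}$, valid for every learning algorithm. Throughout this range, a size-independent bound therefore exists if and only if $\beta=O(1/L)$.
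\end{abstract}

\section{Introduction}
A Support Vector Machine (SVM) can have infinitely many parameters and still generalize, because its sample complexity is controlled by a margin and a Euclidean norm. A long-standing aim of margin theory is to explain deep networks in the same way. Their weights have large norms from the first step of training, so the natural substitute is the distance from the random initialization. Nagarajan and Kolter~\cite{NK19} asked whether this distance controls generalization independently of the width, and proved that it does for linear networks. Current models also grow in depth and in context length, and a true analogue of the SVM bound should be free of all three.

We study the following architecture, with width $n$, depth $L$ and branch scale $\beta\in[1/L,1]$. An input is a sequence $x=(x_1,\dots,x_\ell)$ of tokens in the unit ball of $\R^d$, which may include positional encodings. Write $\sigma$ for the coordinatewise ReLU, and $\bar h=h/\max\{1,\|h\|\}$ for the normalization of $h\in\R^n$. The network computes
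\begin{equation}\label{eq:net}
h^0_p=Ux_p,\qquad h^l_p=h^{l-1}_p+\beta F_l(h^{l-1})_p,\qquad f(x)=\frac1\ell\sum_{p=1}^\ell\dotp{v}{\bar h^L_p}\;,
\end{equation}
where each block has a ReLU branch and a softmax attention branch:
\begin{equation}\label{eq:block}
F_l(h)_p=V_l\,\sigma(W_l\bar h_p+b_l)+\frac{\sum_{p'}\exp\big(\dotp{Q_l\bar h_p}{K_l\bar h_{p'}}\big)\,O_l\bar h_{p'}}{\sum_{p'}\exp\big(\dotp{Q_l\bar h_p}{K_l\bar h_{p'}}\big)}\;.
\end{equation}
Here $U$ is $n\times d$ and the other matrices are $n\times n$. At initialization all matrix entries are independent $N(0,1/n)$ variables and the biases are zero. Our hidden vectors have norm of order one, so the attention logits have the $1/n$ scaling of~\cite{YH21}. Taking $\ell=1$ and deleting the attention branch gives a ReLU residual network with normalization. All our results hold for it too, by deleting the corresponding terms from the proofs.

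Let $\Net(\rho)$ be the class of networks with $\|v\|\le1$ in which every matrix and every bias is within Frobenius distance $\rho$ of its initial value. We put
\[
B=\beta L\ge1\;.
\]
The two scalings most discussed in the literature are $\beta=1/\sqrt L$~\cite{YYZH24} and $\beta=1/L$~\cite{D25}.

\subsection{Previous Generalization Bounds}
For a distribution $\D$ over inputs with labels in $\{-1,1\}$, let $\Loss_\D(f)=\Pr_{(x,y)\sim\D}[yf(x)\le0]$. For a sample $S$ of size $m$, let $\Loss^\theta_S(f)$ be the fraction of $S$ with $yf(x)\le\theta$. Our starting point is the following bound.

\begin{theorem}[Gr{\o}nlund, Kamma and Larsen~\cite{GKL20}]\label{thm:svm}
Suppose the inputs lie in the unit ball of $\R^d$. With probability at least $1-\delta$ over $S\sim\D^m$, every linear function $f$ of norm at most one and every $\theta>0$ satisfy
\begin{equation}\label{eq:form}
\Loss_\D(f)\le\Loss^\theta_S(f)+O\Big(\pi+\sqrt{\pi\,\Loss^\theta_S(f)}\Big)
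\end{equation}
with $\pi=(\theta^{-2}\ln m+\ln(1/\delta))/m$.
\end{theorem}

The linear case is now well understood. Larsen and Schalburg~\cite{LS25} obtained the optimal logarithmic factors, and Hanneke and Kontorovich~\cite{HK26} obtained the optimal bound for the homogeneous hard margin SVM itself.

For deep networks, the margin bound of Neyshabur, Bhojanapalli and Srebro~\cite{NBS18} has explicit polynomial factors in the width and the depth. The bound of Bartlett, Foster and Telgarsky~\cite{BFT17} measures distance in the $(2,1)$-norm, which can exceed the Frobenius norm by a factor $\sqrt n$. The size-independent bounds in~\cite{GRS18,Fro26} use the Frobenius norms of the weights themselves, and these are about $\sqrt n$ at a Gaussian initialization. For one hidden layer there are bounds in terms of the Frobenius distance from initialization with little or no dependence on the width~\cite{DG24,MS23}, and Daniely and Granot~\cite{DG24} pose the extension to deeper networks as an open question. Analyses based on linearization, such as~\cite{CG19,FCG19}, allow any depth, but in our normalization they need a small radius $\rho$.

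Marion~\cite{Mar23} proves a depth-independent bound for residual networks whose weights vary slowly from layer to layer. It grows polynomially with the width. For transformers, the dependence on the context length was made logarithmic in~\cite{EGKZ22} and removed in~\cite{TT24}. Both works use matrix norms that grow with the width at a Gaussian initialization.

\subsection{Our Contributions}
Our first result extends Theorem~\ref{thm:svm} to the whole class $\Net(\rho)$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ for which the following holds. Let $\rho>0$, $\delta\in(0,1)$, $m\ge3$ and $n\ge2\ln(20L/\delta)$, and let $\D$ be any distribution. With probability at least $1-\delta$ over the initialization and an independent sample $S\sim\D^m$, every $f\in\Net(\rho)$ and every $\theta\in(0,1]$ satisfy \eqref{eq:form} with
\[
\pi=\frac{e^{C(1+\rho)^3B}\,\theta^{-C}\ln^3m+\ln(1/\delta)}{m}\;.
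\]
\end{theorem}

When $\beta=1/L$, none of $d$, $n$, $L$ and $\ell$ appears in the bound. The theorem assumes nothing about the training algorithm, and different layers may move in unrelated directions. It also retains the fast rate $1/m$, up to logarithms, when $\Loss_S^\theta(f)=0$.

The factor $e^{O(B)}$ is essentially the product of the Lipschitz constants of the layers. One might expect it to be an artifact, since independent random branches cancel and their combined effect at initialization is governed by $\beta^2L$. Our second result shows that the factor is necessary, even when each block moves by only $1/B$.

\begin{theorem}\label{thm:exist}
There is a universal constant $c>0$ for which the following holds. Let $1/L\le\beta\le1/\sqrt L$, $0<\theta\le c$, $N=\lfloor c\,e^{cB}/\theta^2\rfloor$ and $d\ge N$, and let $n$ be sufficiently large. For every $\ell$ and $m$ there is a distribution $\D$ such that, with probability at least $2/3$ over the initialization and $S\sim\D^m$, some $f\in\Net(1/B)$ has
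\[
\Loss^\theta_S(f)=0\qquad\text{and}\qquad\Loss_\D(f)=\Omega(\min\{1,N/m\})\;.
\]
\end{theorem}

For $\beta=1/\sqrt L$, the network we construct moves its embedding and all its blocks by a total Euclidean distance of at most $\sqrt2$. A Euclidean ball of constant radius thus shatters $e^{\Omega(\sqrt L)}$ points with constant margin. No choice of learning algorithm avoids this.

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:exist}, consider any learning algorithm. It may be randomized, may see the initialization, and may output an arbitrary classifier. For every $m$ there is a distribution $\D$ such that
\begin{enumerate}
\item with probability at least $0.99$ over the initialization, some $f\in\Net(1/B)$ has $yf(x)>\theta$ on the entire support of $\D$; and
\item the expected error of the algorithm, given $m$ samples, is $\Omega(\min\{1,N/m\})$.
\end{enumerate}
\end{theorem}

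Together the three theorems determine the sample complexity up to a polynomial.

\begin{corollary}\label{cor:main}
Let $1/L\le\beta\le1/\sqrt L$ and $1/B\le\rho\le1$, and let $\theta$ be below a universal constant. Let $m^*$ be the number of samples needed to reach a small constant error, with constant confidence, on distributions that $\Net(\rho)$ classifies with margin $\theta$. In the worst case over $d$, $\ell$ and large $n$,
\[
\ln m^*=\Theta\big(\beta L+\ln(1/\theta)\big)\;.
\]
In particular, among the scalings $\beta=L^{-\alpha}$ with $\alpha\in[1/2,1]$, only $\alpha=1$ admits a size-independent margin bound.
\end{corollary}

The bounds match only up to the universal exponents. Our $C$ is large, and we do not know whether $\theta^{-C}$ can be replaced by the $\theta^{-2}$ of Theorem~\ref{thm:svm}. We treat one attention head per block and no causal mask.

\section{Margin-Based Generalization Upper Bound}
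We now prove Theorem~\ref{thm:upper}. Put $s=5+\rho$ and $\kappa=e^{s^3B}/\theta$. We call a quantity \emph{polynomial} if it is at most $\kappa^{c}$ for a universal constant $c$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest Euclidean norm of a column. Hidden states are matrices with one column per token.

Let $\Ev$ be the event that all $5L$ block matrices have spectral norm at most $4$ at initialization. By \eqref{eq:opnorm} in the appendix, $\Pr[\Ev]\ge1-5Le^{-2n}$.

\paragraph{Key Tools and Techniques.}
As in~\cite{GKL20}, we approximate every hypothesis by a member of a small finite family. We first sample tokens and then sample layers. These are arguments of the propagation of chaos type, and the second is related to Chizat's view of a residual network as a stochastic approximation~\cite{Chi25}.

Neurons cannot be sampled directly, because the random matrices have large Frobenius norm. We therefore keep each matrix only on a few principal directions of its input, and replace it on the other directions by noise drawn afresh for every example. Conditioning a Gaussian matrix on a subspace is a familiar device~\cite{Bol14}. The point here is that the replacement fails with probability $e^{-an}$, where $a$ can be any polynomial quantity. This is small enough for a union bound over all trained weights, although they depend on the initialization. After the replacement, neurons can be sampled.

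The theorem rests on the following covering lemma.

\begin{lemma}\label{lem:cover}
Fix $\theta\in(0,1]$ and a set $\Xs$ of at most $2m$ inputs, and let $n\ge\ln L$. With probability at least $1-2\theta e^{-n/2}$ over the initialization, either $\Ev$ fails or there is a family of at most $\exp(\kappa^c\ln^3m)$ functions such that every $f\in\Net(\rho)$ is within $\theta/3$ of one of them on all of $\Xs$. Here $c$ is universal.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\theta$ and let $\gamma^2=8(\kappa^c\ln^3m+\ln(8/(\theta\delta)))/m$. We bound the probability that $\Ev$ holds and some $f$ satisfies $\sqrt{\Loss_\D(f)}>\sqrt{\Loss_S^\theta(f)}+\gamma$.

Let $S'$ be an independent second sample. For fixed $f$, the variance of $\Loss^0_{S'}(f)$ is at most $\Loss_\D(f)/m$, so
\[
\E\Big(\sqrt{\Loss^0_{S'}(f)}-\sqrt{\Loss_\D(f)}\Big)^2\le1/m\le\gamma^2/8\;.
\]
By Markov's inequality, our probability is at most twice the probability that $\Ev$ holds and some $f$ satisfies
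\begin{equation}\label{eq:ghost}
\sqrt{\Loss^0_{S'}(f)}>\sqrt{\Loss^\theta_S(f)}+\gamma/2\;.
\end{equation}
Apply Lemma~\ref{lem:cover} to the inputs in $S\cup S'$. Let $g$ approximate $f$, and let $a$ and $a'$ count the points with $yg(x)\le\theta/2$ in $S$ and in $S'$. Then $a\le m\Loss_S^\theta(f)$ and $a'\ge m\Loss^0_{S'}(f)$, so \eqref{eq:ghost} gives $a'-a>(\gamma/2)\sqrt{m(a+a')}$.

Now swap the $i$th points of $S$ and $S'$ with probability $1/2$, independently for each $i$. The cover and the sum $a+a'$ are unchanged, while $a'-a$ is a sum of at most $a+a'$ independent signs. By Hoeffding's inequality, each $g$ satisfies the last inequality with probability at most $e^{-\gamma^2m/8}$. Our probability is therefore at most $4\theta e^{-n/2}+\theta\delta/4$.

Sum this over $\theta=1,1/2,1/4,\dots$ and add the probability that $\Ev$ fails. The total is at most $\delta$. Rounding a general $\theta$ down to a power of two and squaring gives \eqref{eq:form}.
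\end{proof}

It remains to prove Lemma~\ref{lem:cover}. Put $\eps=\theta/36$. For each $x\in\Xs$, fix an orthonormal eigenbasis of $\Sigma_x=\ell^{-1}\sum_px_px_p^\top$. Let $\Us_r$ be the set of all these eigenvectors whose eigenvalue is at least $1/r$. Since $\tr\Sigma_x\le1$, we have $|\Us_r|\le2mr$.

\paragraph{Removing the Length and the Depth.}
Let $P$ and $T$ be integers to be chosen. Split $[L]$ into $\min\{T,L\}$ intervals $I_1,I_2,\dots$ whose sizes differ by at most one, and put $\alpha_j=\beta|I_j|$. A \emph{short network} acts on $P$ tokens and uses one block $l_j$ from each interval $I_j$, with branch scale $\alpha_j$. It is specified by the indices $l_j$, the perturbations added to the initial matrices, the biases and $v$. Its value on a sequence $x$ is its expected output on the matrix $X\in\R^{d\times P}$ of $P$ independent uniform tokens of $x$.

\begin{claim}\label{c:short}
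There are polynomial $P,T,r_0,k_0,\chi$ and a list $\Cs$ of at most $e^{\chi(n+\ln m)}$ specifications of short networks, chosen independently of the initialization, with the following properties.
\begin{enumerate}
\item All perturbations have rank at most $k_0$, all biases have norm at most $\rho$, and $\|v\|\le1$. The perturbation of $U$ has norm at most $2\rho$, and its rows lie in the span of at most $k_0$ vectors of $\Us_{r_0}$. On $\Ev$, all block matrices have norm at most $s$.
\item On $\Ev$, for every $f\in\Net(\rho)$ there is a random $g\in\Cs$ with $\E|f(x)-g(x)|\le\eps$ for all $x\in\Xs$.
\end{enumerate}
\end{claim}

\begin{proof}
Normalization is $1$-Lipschitz, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So a block whose matrices and bias have norm at most $s$ satisfies, for any number of tokens,
\begin{equation}\label{eq:lip}
\|F(h)\|_\infty\le3s^2,\qquad\|F(h)-F(h')\|_\infty\le5s^3\|h-h'\|_\infty\;.
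\end{equation}
Blocks whose scales sum to at most $B$ therefore amplify errors by at most $e^{5s^3B}$, which is polynomial. We modify $f$ in three steps, each of which changes the output by at most $\eps/3$ in expectation.

\emph{Tokens.} Sample positions $p_1,\dots,p_P$. Take a state $h$ of $f$ on the full sequence, and compare the attention output $o$ at $p_i$ with the one computed from the sampled columns of $h$ alone. The difference is
\[
\frac{\sum_{i'}w_{i'}(O_l\bar h_{p_{i'}}-o)}{\sum_{i'}w_{i'}}\;,\qquad w_{i'}=\exp\big(\dotp{Q_l\bar h_{p_i}}{K_l\bar h_{p_{i'}}}\big)\in[e^{-s^2},e^{s^2}]\;.
\]
Given $p_i$, the terms of the numerator with $i'\ne i$ are independent and centered. Every term has norm at most $2se^{s^2}$. A sum of at most $P$ independent centered vectors of norm at most one has fourth moment at most $3P^2$. Hence the difference has $L_4$ norm at most $6se^{2s^2}P^{-1/2}$, and its maximum over $i$ has expectation at most $6se^{2s^2}P^{-1/4}$.

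The ReLU branch acts on each token separately, and the final average contributes an error of at most $P^{-1/2}$. By \eqref{eq:lip},
\[
\E|f(X)-f(x)|\le6sB\,e^{5s^3B+2s^2}P^{-1/4}+P^{-1/2}\;,
\]
so a polynomial $P$ suffices.

\emph{Layers.} If $L\le T$ nothing changes. Otherwise $\sum_j\alpha_j^2\le2B^2/T$. Fix $X$ and choose the $l_j\in I_j$ uniformly and independently. Let $h^{(j)}$ be the state of $f$ after the interval $I_j$, and let $\tilde h^{(j)}$ be the state of the short network after $j$ blocks. The state of $f$ moves by at most $3s^2\alpha_j$ within $I_j$, so
\[
\big\|h^{(j)}-h^{(j-1)}-\alpha_j\E F_{l_j}(h^{(j-1)})\big\|_\infty\le15s^5\alpha_j^2\;.
\]
The matrices $F_{l_j}(h^{(j-1)})$ are independent and have Frobenius norm at most $3s^2\sqrt P$. Thus $\eps_j=\E\|\tilde h^{(j)}-h^{(j)}\|_\infty$ satisfies
\[
\eps_j\le5s^3\sum_{i\le j}\alpha_i\eps_{i-1}+3s^2\sqrt{2PB^2/T}+30s^5B^2/T\;.
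\]
By the discrete Gr\"onwall inequality, a polynomial $T$ suffices.

\emph{Rounding.} Let $\eta_0\le1/2$ and $r_0=\lceil s^2/\eta_0^2\rceil$. Round each block perturbation by Lemma~\ref{lem:round}, taking for $\Us$ a $1/2$-net of the unit sphere. The error is at most $2\eta_0$ in spectral norm. Round the biases and $v$ to $\eta_0$-nets of their balls. Each $F_l$ then changes by $O(s^2\eta_0)$.

Round the perturbation of $U$ by the same lemma with $\Us=\Us_{r_0}$. Its error $D$ has $\|D\|_F\le\rho$, so
\[
\E\|DX\|_F^2=P\tr(D\Sigma_xD^\top)\le P(\eta_0^2+\rho^2/r_0)\le2P\eta_0^2\;.
\]
Hence a polynomial $1/\eta_0$ suffices, and we may take $k_0=\lceil4s^2/\eta_0^2\rceil$.

Let $\Cs$ consist of all rounded specifications that can arise in this way. There are at most $L^T\le e^{nT}$ choices of layers. For each rounded matrix or vector, the logarithm of the number of choices is at most a polynomial times $n+\ln m$. This bounds $|\Cs|$.
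\end{proof}

\paragraph{Removing the Width.}
The size of $\Cs$ is still exponential in $n$. The next claim replaces $\Cs$ by a family whose size does not depend on $n$.

\begin{claim}\label{c:narrow}
There are a polynomial $\chi'$ and a family $\Gs$ of functions on $\Xs$, independent of the initialization, with $\ln|\Gs|\le\chi'\ln m$ and the following property. Let $q\ge1$ and $n\ge q\ln(4m)+\chi'\ln m$. With probability at least $1-2e^{-n}$, either $\Ev$ fails, or for every $g\in\Cs$ and all $x^1,\dots,x^q\in\Xs$ there is $\hat g\in\Gs$ with
\[
\frac1q\sum_{i=1}^q|g(x^i)-\hat g(x^i)|\le2\eps\;.
\]
\end{claim}

\begin{proof}
Fix $g\in\Cs$ and $x^1,\dots,x^q$, and write $\|\psi\|_1=q^{-1}\sum_i|\psi(x^i)|$. List the matrix multiplications of $g$ in the order they are performed:
\[
Z_t=A_t\Phi_t+c_t\one^\top\in\R^{n\times P},\qquad t=1,\dots,M-1,\qquad M\le5T+2\;.
\]
Here $A_t=G_t+\Delta_t$, the $G_t$ are independent Gaussian matrices, $\Delta_t$ is fixed, and $c_t$ is a bias or zero. We have $\Phi_1=X$, and each later $\Phi_t$ is a normalized state or the ReLU of an earlier $Z$. Let $\Phi_M$ be the final normalized state, so that the output is the mean entry of $v^\top\Phi_M$.

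We will run this computation on modified matrices $Z_t$. To keep it Lipschitz, we project the columns of all queries, keys, values and ReLU outputs onto the ball of radius $2s$ before they are used. On $\Ev$ this does not change $g$. The computation then has two properties.
\begin{itemize}
\item[(P1)] For $t\ge2$, $\Phi_t$ is a function of $Y=[Z_1,\dots,Z_{t-1},\sigma(Z_1),\dots,\sigma(Z_{t-1})]$ of the form $\Phi_t(Y)=Y\,C_t(Y^\top Y)$, where $C_t$ does not involve the weights. Indeed, residual sums, attention, projection and normalization all form linear combinations of columns, with coefficients determined by inner products. This function is defined for arbitrary $Y$ with any number of rows. Its Lipschitz constant in the Frobenius norm is polynomial, and its columns have norm at most $2s$.
\item[(P2)] Let $\Psi_t(Z_1,\dots,Z_t)$ be the output obtained by continuing the computation from arbitrary $Z_1,\dots,Z_t$. If all later matrices have norm at most $s$, then $\Psi_t$ is $\Lambda$-Lipschitz in $Z_t$ for a polynomial $\Lambda$. Indeed, $Z_t$ affects the next hidden state with a polynomial Lipschitz constant, and \eqref{eq:lip} applies to all later blocks.
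\end{itemize}

Put $\eta=\eps/(2M)$. Choose a polynomial integer $r\ge r_0$ with
\begin{equation}\label{eq:r}
\frac{\eta^2\sqrt r}{8s^2P\Lambda^2}\ge2\chi+M+2\;,
\end{equation}
and let $k=r+k_0$. We take $\chi'$ large enough that $n\ge k\ln(4mr)$. By \eqref{eq:opnorm} and a union bound, with probability at least $1-e^{-n}$ the matrix $G_1$ has norm at most $4$ on every subspace spanned by at most $k$ vectors of $\Us_r$. Call this event $\Ev'$.

We construct random matrices $\hat Z_1,\hat Z_2,\dots$ that replace $Z_1,Z_2,\dots$. They depend on $X$ and on auxiliary independent matrices $\Xi_1,\Xi_2,\dots$, each with $n$ rows and independent $N(0,1/n)$ entries. Unless stated otherwise, $\E$ averages over a uniform $x\in\{x^1,\dots,x^q\}$, its sampled tokens $X$ and the $\Xi_t$, with the initialization fixed. Set
\[
g_0=g,\qquad g_t(x)=\E\big[\Psi_t(\hat Z_1,\dots,\hat Z_t)\mid x\big]\;.
\]
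Suppose $\hat Z_1,\dots,\hat Z_{t-1}$ have been defined, using only the matrices $G_1,\dots,G_{t-1}$ of the initialization. Form $Y$ and $\Phi=\Phi_t(Y)$ from them, with $\Phi=X$ when $t=1$. All choices below are made by a fixed measurable rule.

\emph{Step 1: choosing a subspace.} We find a matrix $E_t$ with at most $k$ orthonormal columns, whose span contains the rows of $\Delta_t$, such that $u=E_t^\top\Phi$ and $R=\Phi-E_tu$ satisfy
\begin{equation}\label{eq:res}
\|\E RR^\top\|\le4s^2P/\sqrt r\;.
\end{equation}
For $t\ge2$, take the span of the rows of $\Delta_t$ and the top $r$ eigenvectors of $\E\Phi\Phi^\top$, whose trace is at most $4s^2P$.

For $t=1$ we have $\E XX^\top=P\,\E\Sigma_x$. The matrix $\E\Sigma_x$ is the sum of a matrix of norm at most $1/r$ and a nonnegative combination, of trace at most one, of matrices $ww^\top$ with $w\in\Us_r$. Apply Lemma~\ref{lem:greedy} to the latter, and add the $k_0$ vectors given by Claim~\ref{c:short}. Thus $E_1$ is determined by at most $k$ vectors of $\Us_r$.

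In both cases $\|A_tE_t\|\le2s$ on $\Ev\cap\Ev'$.

\emph{Step 2: refreshing the noise.} Since $\Delta_tR=0$, we have $A_t\Phi=A_tE_tu+G_tR$. Let $g_t'$ be defined like $g_t$, with $\hat Z_t$ replaced by
\[
Z_t'=A_tE_tu+c_t\one^\top+\Xi R
\]
for a fresh Gaussian matrix $\Xi$. Condition on all matrices of the initialization other than $G_t$, and assume they satisfy the norm bounds in $\Ev\cap\Ev'$. Condition also on $G_tE_t$. The matrix $G_t(I-E_tE_t^\top)$ is still distributed as $G(I-E_tE_t^\top)$ for a Gaussian matrix $G$. For $\zeta\in\{-1,1\}^q$, define
\[
H_\zeta(G)=\frac1q\sum_i\zeta_i\,\E\big[\Psi_t(\hat Z_1,\dots,\hat Z_{t-1},\,A_tE_tu+c_t\one^\top+GR)\mid x^i\big]\;.
\]
Then $H_\zeta(G_t)=q^{-1}\sum_i\zeta_ig_{t-1}(x^i)$, while the mean of $H_\zeta$ over $G$ is $q^{-1}\sum_i\zeta_ig_t'(x^i)$. By (P2),
\[
|H_\zeta(G)-H_\zeta(G')|\le\Lambda\,\E\|(G-G')R\|_F\le\Lambda\,\|\E RR^\top\|^{1/2}\,\|G-G'\|_F\;.
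\]
By Gaussian concentration \eqref{eq:conc}, together with \eqref{eq:r} and \eqref{eq:res}, $H_\zeta(G_t)$ exceeds its mean by $\eta$ with probability at most $e^{-(2\chi+M+2)n}$. Outside these $2^q$ events, $\|g_{t-1}-g_t'\|_1\le\eta$.

There are at most $e^{2\chi n}(4m)^qM\le e^{(2\chi+M+1)n}$ choices of $g$, of the points $x^i$, of $\zeta$ and of $t$. So all these events can be excluded at a total cost of $e^{-n}$ in probability. No other events will be excluded.

\emph{Step 3: sampling neurons.} We define
\begin{equation}\label{eq:zhat}
\hat Z_t=A_tE_t\hat u_t+c_t\one^\top+\Xi_t\hat R_t\;,
\end{equation}
where $\hat u_t$ and $\hat R_t$ will always have Frobenius norm at most $10s\sqrt P$. For $t=1$ take $\hat u_1=u$ and $\hat R_1=R$.

Let $t\ge2$. Denote by $y_j$, $e_j$ and $a_{t',j}$ the $j$th rows of $\Y=[Y,E_t]$, of $E_t$ and of $A_{t'}E_{t'}$, respectively. Put
\[
\omega_j=\frac1n+\|e_j\|^2+\sum_{t'<t}\big(\|a_{t',j}\|^2+c_{t',j}^2\big)\;,\qquad\text{so that}\qquad\sum_j\omega_j\le\bar\omega:=7Ms^2k\;.
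\]
Each $\Xi_{t'}$ is independent of $\hat R_{t'}$. Hence \eqref{eq:zhat} gives $\E\|y_j\|^4\le D\omega_j^2$ for a polynomial $D$.

For a parameter $N_0\ge1$, include each $j$ in a set $J_t$ independently with probability $p_j=\min\{1,N_0\omega_j\}$. Let $\hat\Y=[\hat Y,\hat E]$ have the rows $y_j/\sqrt{p_j}$ for $j\in J_t$. Put $\Gamma=\Y^\top\Y$ and $\hat\Gamma=\hat\Y^\top\hat\Y$. The estimate $\hat\Gamma$ is unbiased, so the average of $\E\|\hat\Gamma-\Gamma\|_F^2$ over $J_t$ is at most
\[
\sum_{j:\,p_j<1}\E\|y_j\|^4/p_j\le D\bar\omega/N_0\;.
\]
By Markov's inequality we can fix $J_t$ with
\[
|J_t|\le3N_0\bar\omega\qquad\text{and}\qquad\E\|\hat\Gamma-\Gamma\|_F^2\le3D\bar\omega/N_0\;.
\]
We take $N_0\ge3D\bar\omega$. The block $\hat E^\top\hat E-E_t^\top E_t$ of $\hat\Gamma-\Gamma$ is deterministic, so $\|\hat E\|\le2$. Now set
\begin{equation}\label{eq:narrow}
\hat u_t=\hat E^\top\Phi_t(\hat Y),\qquad\hat R_t=\Phi_t(\hat Y)-\hat E\hat u_t\;.
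\end{equation}
These matrices satisfy the promised norm bound.

The pairs $(u,R)$ and $(\hat u_t,\hat R_t)$ are the values of one map at $\Y$ and at $\hat\Y$. By (P1), this map has a polynomial Lipschitz constant on matrices whose second block has norm at most $2$. Also by (P1), $u$ and $R^\top R$ depend on $\Y$ only through $\Gamma$, and the law of $\Xi R$ depends only on $R^\top R$. We may therefore replace $\Y$ and $\hat\Y$ by $\Gamma^{1/2}$ and $\hat\Gamma^{1/2}$ without changing the conditional laws of $Z_t'$ and $\hat Z_t$. Couple the two by using the same Gaussian matrix. By (P2) and the Powers--St{\o}rmer inequality \eqref{eq:ps}, for a polynomial $D'$ that does not depend on $N_0$,
\[
\|g_t'-g_t\|_1\le D'\,\E\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|_F\le D'\Big(\frac{3(2MP+k)D\bar\omega}{N_0}\Big)^{1/4}\;.
\]
A polynomial $N_0$ makes this at most $\eta$.

For $t=M$ we perform only Step 3, with $E_M=v$, and let $g_M(x)$ be the expectation, given $x$, of the mean entry of $\hat u_M$. The same estimate gives $\|g_{M-1}-g_M\|_1\le\eta$. Altogether $\|g-g_M\|_1\le2M\eta=\eps$.

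\emph{Counting.} The function $g_M$ is computed from $(\hat u_1,\hat R_1)$ by iterating \eqref{eq:narrow}. By \eqref{eq:zhat} and the positive homogeneity of $\sigma$, it is determined by the following data:
\begin{itemize}
\item the at most $k$ vectors of $\Us_r$ that define $E_1$;
\item the sets $J_2,\dots,J_M$, whose union can be relabeled as a subset of $[\,\lceil3MN_0\bar\omega\rceil\,]$ because the rows of each $\Xi_t$ are i.i.d.;
\item for each $t$ and each $j\in J_t$, the vector $p_j^{-1/2}\big(n^{-1/2},e_j,(a_{t',j},c_{t',j})_{t'<t}\big)$, whose squared norm is $\omega_j/p_j\le\bar\omega$.
\end{itemize}
The last item consists of polynomially many real numbers of polynomial magnitude. Change each of them by at most $\gamma\le1$, keeping the same Gaussian variables. By (P1), all $\hat u_t$ and $\hat R_t$ remain polynomially bounded. Moreover, the $L_2$ change in $(\hat u_t,\hat R_t)$ is at most a polynomial times the sum of $\gamma$ and the earlier changes. Here we again use that $\Xi_{t'}$ is independent of $\hat R_{t'}$.

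So $g_M$ changes by at most $\kappa^{O(M)}\gamma$ at every input, and polynomially many bits per number give accuracy $\eps$. Let $\Gs$ consist of the functions defined by all such rounded data. Then $\ln|\Gs|$ is at most a polynomial times $\ln m$.
\end{proof}

Finally we pass from approximation on average to approximation everywhere. We use the minimax argument of Moran and Yehudayoff~\cite{MY16}, with medians as in~\cite{HKS19}.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $q=\lceil72\ln(2|\Gs|)\rceil$ and $n_0=q\ln(4m)+\chi'\ln m+2/\theta$. Put $\Gs^*=\Cs$ if $n<n_0$, and $\Gs^*=\Gs$ otherwise. In both cases $\ln|\Gs^*|$ is at most a polynomial times $\ln^2m$.

Assume $\Ev$. If $n\ge n_0$, assume also the conclusion of Claim~\ref{c:narrow}, which fails with probability at most $2e^{-n}\le2\theta e^{-n/2}$. Fix $f\in\Net(\rho)$. We show that for every distribution $\mu$ on $\Xs$ there is $g\in\Gs^*$ with
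\begin{equation}\label{eq:weak}
\Pr_{x\sim\mu}\big[|f(x)-g(x)|>\theta/3\big]\le1/3\;.
\end{equation}
For $n<n_0$ this follows from Claim~\ref{c:short} and Markov's inequality. For $n\ge n_0$, Hoeffding's inequality provides $x^1,\dots,x^q$ such that, for every $g\in\Gs$, the probability in \eqref{eq:weak} exceeds its empirical counterpart by at most $1/12$. By Claims~\ref{c:short} and~\ref{c:narrow}, some $g\in\Gs$ has average distance at most $3\eps=\theta/12$ from $f$ on these points. Its empirical probability is then at most $1/4$, which proves \eqref{eq:weak}.

By the minimax theorem there is a random $g\in\Gs^*$ that, at each $x\in\Xs$, is within $\theta/3$ of $f(x)$ with probability at least $2/3$. By Hoeffding's inequality, the median of $O(\ln m)$ independent copies is within $\theta/3$ of $f$ on all of $\Xs$ with positive probability. The medians of all such tuples from $\Gs^*$ form the required family.
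\end{proof}

\section{Existential Lower Bound}
Both lower bounds follow from a shattering lemma. The idea is that small biases, chosen with knowledge of the initialization, can switch on the ReLUs that reinforce one fixed direction and switch off the others. Along that direction the random branches then add up instead of cancelling.

\begin{lemma}\label{lem:shatter}
In the setting of Theorem~\ref{thm:exist} there are fixed inputs $x^1,\dots,x^N$ with the following property. With probability tending to one as $n\to\infty$, for every $y\in\{-1,1\}^N$ some $f\in\Net(1/B)$ has $y_if(x^i)>\theta$ for all $i$.
\end{lemma}

\begin{proof}
Put $\rho=1/B\le1$. Let all tokens of $x^i$ equal $\rho$ times the $i$th standard basis vector of $\R^d$. All positions then have the same state $h$, and the attention branch equals $O_l\bar h$.

Fix a unit vector $v\in\R^n$. Add $\rho\,vy^\top/\sqrt N$ to $U$, where $y$ is padded with zeros. Leave all other matrices unchanged, and set
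\[
(b_l)_j=\frac{\rho}{\sqrt n}\sign\big((W_lv)_j\,(V_l^\top v)_j\big)\;.
\]
This network lies in $\Net(\rho)$. Its trajectory on $x^i$ depends on $y$ only through $y_i$, so there are just $2N$ trajectories to control. Fix one of them.

We show by induction that $y_i\dotp{v}{h^l}$, and the norm of the component of $h^l$ orthogonal to $v$, converge in probability to numbers $\lambda_l$ and $\nu_l$. Initially $\lambda_0=\rho^2/\sqrt N$ and $\nu_0=\rho$. Write $(\bar\lambda_l,\bar\nu_l)=(\lambda_l,\nu_l)/\max\{1,\sqrt{\lambda_l^2+\nu_l^2}\}$.

The matrices of block $l+1$ are independent of $h^l$. Let $a,a',w$ be independent standard Gaussians, and let $z=y_i\bar\lambda_la+\bar\nu_lw$. Here $a$ and $a'$ represent $\sqrt n$ times a coordinate of $W_{l+1}v$ and of $V_{l+1}^\top v$. By the law of large numbers over the neurons, the component of the ReLU branch along $v$ converges to
\[
\E\big[a'\sigma(z+\rho\sign(aa'))\big]=\frac{\E|a'|}{2}\,\E\big[\sign(a)\big(\sigma(z+\rho)-\sigma(z-\rho)\big)\big]\;.
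\]
We have $\sigma(z+\rho)-\sigma(z-\rho)=\rho+\clip(z)$, where $\clip$ is the projection onto $[-\rho,\rho]$. The component of the attention branch along $v$ tends to zero. Hence
\begin{equation}\label{eq:lambda}
\lambda_{l+1}=\lambda_l+\frac{\beta\,\E|a'|}{2}\;\E\clip(\bar\lambda_l|a|+\bar\nu_lw)\;.
\end{equation}
The matrix $(I-vv^\top)V_{l+1}$ is independent of $W_{l+1}$ and of the bias. So, given the ReLU activations and $h^l$, the two branches add independent centered isotropic Gaussian vectors orthogonal to $v$. Their squared norms converge to at most $\bar\lambda_l^2+\bar\nu_l^2+\rho^2$ and to $\bar\lambda_l^2+\bar\nu_l^2$. This completes the induction and gives
\begin{equation}\label{eq:nu}
\nu_{l+1}^2\le\nu_l^2+\beta^2(2\lambda_l^2+2\nu_l^2+\rho^2)\;.
\end{equation}

For $t\ge0$, integrating the two tails and using the symmetry of $w$ gives
\begin{equation}\label{eq:length}
\E\clip(t+\bar\nu_lw)=\E\,\big|[0,\rho]\cap[\bar\nu_lw-t,\bar\nu_lw+t]\big|\;,
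\end{equation}
where $|\cdot|$ denotes length. In particular $\lambda_l$ is nondecreasing. Since $\beta^2L\le1$, \eqref{eq:nu} then gives $\nu_l^2\le e^2(2\rho^2+2\lambda_l^2)$. Consequently
\[
\bar\nu_l\le6\max\{\bar\lambda_l,\rho\}\qquad\text{and}\qquad\bar\lambda_l\ge\min\{\lambda_l,1\}/7\;.
\]
With constant probability, $|a|\ge1$ and $0\le w\le1/12$. On this event $0\le\bar\nu_lw\le\max\{\bar\lambda_l,\rho\}/2$, so the length in \eqref{eq:length} with $t=\bar\lambda_l|a|$ is at least $\min\{\bar\lambda_l,\rho\}/2$. Thus, for a universal $c_0\in(0,1)$, \eqref{eq:lambda} gives
\[
\lambda_{l+1}\ge\lambda_l+c_0\beta\min\{\lambda_l,\rho\}\;.
\]
By induction $\lambda_l\ge\min\{\rho,\lambda_0e^{c_0\beta l/2}\}$. Summing the increments over $\lfloor L/2\rfloor\le l<L$ and using $B\rho=1$, we get
\[
\lambda_L\ge\frac{c_0}{2}\min\Big\{1,\frac{e^{c_0(B-1)/4}}{B\sqrt N}\Big\}\;.
\]
Therefore $y_if(x^i)$ converges in probability to $\bar\lambda_L\ge c_1\min\{1,e^{c_1B}/\sqrt N\}$ for a universal $c_1>0$. If $c$ is small enough, this is at least $2\theta$. A union bound over the $2N$ trajectories finishes the proof.
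\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We may assume $c\le1/2$, so that $N\ge2$. Take $n$ large enough that the conclusion of Lemma~\ref{lem:shatter} holds with probability at least $0.99$. We use the classical distribution of~\cite{EHKV89}. Let $\tau=\min\{1,(N-1)/(8m)\}$. Give mass $1-\tau$ to $x^1$ and mass $\tau/(N-1)$ to each of $x^2,\dots,x^N$, and label every point $1$.

The expected number of samples that fall on $x^2,\dots,x^N$ is at most $(N-1)/8$. So with probability at least $3/4$, at least half of these points are absent from $S$. Apply Lemma~\ref{lem:shatter} with label $-1$ on the absent points and $1$ elsewhere. The resulting network has $\Loss_S^\theta(f)=0$ and $\Loss_\D(f)\ge\tau/2$.
\end{proof}

\section{Algorithmic Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Keep the distribution over inputs from the previous proof. For $y\in\{-1,1\}^N$, let $\D_y$ give $x^i$ the label $y_i$. Lemma~\ref{lem:shatter} proves the first item for every $\D_y$.

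Now choose $y$ uniformly at random. The labels of the points absent from $S$ are independent of $S$, of the initialization and of the algorithm's random choices. The algorithm therefore misclassifies each such point with probability at least $1/2$. With probability at least $3/4$, the absent points have total mass at least $\tau/2$. So the expected error, averaged over $y$, is at least $3\tau/16$. Some fixed $y$ attains this value, which proves the second item.
\end{proof}

\appendix
\section{Technical Lemmas}
We use three standard facts. Let $G$ be an $n\times k$ matrix with independent $N(0,1/n)$ entries. If $k\le n$, then
\begin{equation}\label{eq:opnorm}
\Pr[\|G\|>4]\le e^{-2n}\;.
\end{equation}
For any $k$, if a real function $H$ is $\lambda$-Lipschitz in the Frobenius norm, then
\begin{equation}\label{eq:conc}
\Pr[H(G)>\E H(G)+\eta]\le e^{-n\eta^2/(2\lambda^2)}\;.
\end{equation}
Both can be found in~\cite{DS01}. For positive semidefinite $k\times k$ matrices $\Gamma$ and $\Gamma'$, the Powers--St{\o}rmer inequality~\cite{PS70} gives
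\begin{equation}\label{eq:ps}
\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2\le\tr|\Gamma-\Gamma'|\le\sqrt k\,\|\Gamma-\Gamma'\|_F\;.
\end{equation}

The next lemma is the Perceptron argument for matrices. Its use for covering numbers follows Zhang~\cite{Zha02}.

\begin{lemma}\label{lem:round}
Let $\Us$ be a finite set of unit vectors, and let $\mathcal S$ be a $1/2$-net of the unit sphere of $\R^n$ with $|\mathcal S|\le5^n$. Let $\Delta$ have $n$ rows and $\|\Delta\|_F\le\rho$, and let $\eta>0$. There is a sum $\Delta'$ of at most $4\rho^2/\eta^2$ matrices $(\eta/2)wu^\top$, with $w\in\mathcal S$ and $u\in\Us$, such that $\|\Delta-\Delta'\|_F\le\rho$ and $\|(\Delta-\Delta')u\|\le\eta$ for all $u\in\Us$.
\end{lemma}

\begin{proof}
Start with $\Delta'=0$. While some $u\in\Us$ has $\|(\Delta-\Delta')u\|>\eta$, choose $w\in\mathcal S$ with $\dotp{w}{(\Delta-\Delta')u}>\eta/2$, and add $(\eta/2)wu^\top$ to $\Delta'$. Each such step decreases $\|\Delta-\Delta'\|_F^2$ by more than $\eta^2/2-\eta^2/4=\eta^2/4$.
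\end{proof}

The last lemma is a form of adaptive column selection~\cite{DRVW06}.

\begin{lemma}\label{lem:greedy}
Let $\Sigma=\sum_ic_iu_iu_i^\top$ be a finite sum with $c_i\ge0$ and $\tr\Sigma\le1$. For every integer $r\ge1$ there are at most $r$ of the $u_i$ such that the projection $\Pi$ onto their orthogonal complement satisfies $\|\Pi\Sigma\Pi\|\le1/\sqrt r$.
\end{lemma}

\begin{proof}
Start with $\Pi=I$, and write $\Sigma'=\Pi\Sigma\Pi$ and $u_i'=\Pi u_i$. Suppose $\|\Sigma'\|>1/\sqrt r$. Then
\[
\sum_ic_i\dotp{u_i'}{\Sigma'u_i'}=\tr(\Sigma'^2)>1/r\qquad\text{and}\qquad\sum_ic_i\|u_i'\|^2\le1\;.
\]
So some $i$ has $\dotp{u_i'}{\Sigma'u_i'}>\|u_i'\|^2/r$. Adding this $u_i$ to the chosen vectors decreases $\tr\Sigma'$ by more than $1/r$. This can happen at most $r$ times.
\end{proof}

\end{document}
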